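# An Exact Stability Criterion for TD Learning on Networks of General Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal difference (TD) network learns many predictions at once, each bootstrapping from the others. For a single on-policy value function, linear TD converges in every ergodic environment and with any features. Which networks have such a guarantee has been unknown, apart from sufficient conditions such as acyclicity and contraction. In this paper, we answer this question for networks with linear targets and fixed linear features. We allow cycles, signed weights, dependence on actions and observations, multi-step targets, and any partition of the predictions into groups that share features. To each network we attach a number $\kappa$, its *TD radius*. We prove that TD has no exponentially growing mode, in any environment and with any features, if and only if $\kappa\le1$. When $\kappa<1$, TD converges to within a constant factor of the best approximation of the ground truth. For one-step networks, $\kappa$ can be computed to any accuracy by semidefinite programming. The criterion also gives exact stability regions for off-policy TD($\lambda$), Retrace and Tree Backup under state-independent policies.

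## 1 Introduction

General value functions (GVFs) [17] represent predictions in reinforcement learning, and these predictions are often defined through one another. The second moment of the return depends on its mean [19], and the gradient of a value function depends on the value function [23]. The TD networks of Sutton and Tanner [18] let the target of each prediction depend on all the others.

For a single value function, Tsitsiklis and Van Roy [21] proved that on-policy linear TD converges whenever the discount factor is below one. This condition can be checked without knowing the environment or the features. TD networks were introduced without a corresponding result. Xu, Yang, Wang and Liang [23] obtained one for GVFs with *causal filtering*, whose Bellman operator is block triangular. Their key idea is that giving the blocks rapidly decreasing weights makes the off-diagonal terms negligible, so that the operator becomes a contraction.

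Two difficulties arise once the network has cycles. **First**, a well-defined Bellman equation does not ensure stability: on-policy TD can diverge although the equation is solvable in every environment. **Second**, contraction is too strong a requirement: TD can converge with all features although no weighting of the nodes gives a contraction. Both occur with two nodes (Example 1). We therefore ask:

- *Exactly which networks of GVFs can linear TD learn in every environment and with every choice of features?*

**Our Contributions.** We define the TD radius $\kappa$, which depends only on the network. **(a)** We prove that $\kappa=1$ is the exact stability threshold. To construct divergence above it, we use the weighting idea of [23] to isolate an irreducible part of the network, and then turn a convex separation argument into a finite environment with real features. **(b)** For $\kappa<1$ we prove convergence and a ground truth guarantee. When each prediction has its own features, $\kappa<1$ is also necessary for that guarantee. **(c)** We give semidefinite programs for $\kappa$ in one-step networks, and closed forms for the main architectures. **(d)** We derive the exact stability region of off-policy methods with eligibility traces. For state-independent policies, traces of finite variance never enlarge the region of one-step TD.

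**Related Work.** Guarantees for interrelated GVFs cover triangular systems [19, 23] and, in recent applied work, diagonal ones [24]. Schlegel et al. [15] prove convergence of the Bellman iteration for acyclic GVF networks and give a divergent cycle. Silver [16] shows that recurrent TD networks can diverge and replaces TD by a gradient method. Bertsekas and Yu [3, 4] treat general linear fixed point equations under contraction or monotonicity assumptions. Exact conditions for a *given* environment and features appear in [7, 8, 22]. For a single off-policy value function, sufficient conditions appear in [11, 13], and divergent examples for Retrace and Tree Backup in [20]. To our knowledge, no earlier work gives a necessary and sufficient condition on a general network.

Several of our tools come from control and operator theory. The separation step follows the theory of diagonal stability [2] and the lossless S-procedure [10], and our multipliers resemble the scalings of [5]. Theorem 4(a) adapts Ando's description of the numerical radius [1] and its multivariable forms [6, 14]. Theorem 4(b) uses the sine window familiar from [9].

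## 2 GVF Network and Markov Environment

We write $\iota=\sqrt{-1}$. For a square matrix $X$, let $\operatorname{Re}X=(X+X^*)/2$ and $\operatorname{Im}X=(X-X^*)/(2\iota)$. Its spectral radius is $\operatorname{spr}(X)$, and its numerical radius is $w(X)=\max_{|z|=1}|z^*Xz|$.

### 2.1 GVF Network

Each transition carries a *label*, such as an action or an observation, from a finite set $\mathcal A$. Let $\mathcal P$ be a nonempty set of admissible distributions on $\mathcal A$, such that every label has positive probability under some member. A *strategy* $\sigma$ assigns a distribution $p_u\in\mathcal P$ to each finite word $u$ over $\mathcal A$. It gives words the probabilities $\sigma(\emptyset)=1$ and $\sigma(ua)=\sigma(u)p_u(a)$.

**Definition 1 (GVF network).** A network consists of $(\mathcal A,\mathcal P)$, nodes $1,\dots,k$ of dimensions $d_1,\dots,d_k$ with $n=\sum_i d_i$, and a coupling matrix $W_v\in\mathbb R^{n\times n}$ for each nonempty word $v$. We require
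$$K:=\sum_{j\ge1}K_j<\infty,\qquad K_j^2:=\sup_\sigma\sum_{|v|=j}\sigma(v)\|W_v\|^2 .$$
The network has *finite range* if $W_v=0$ for all long words, and is *one-step* if $W_v=0$ for $|v|>1$.

### 2.2 Markov Environment

**Definition 2 (Environment).** An environment is a finite state space $\mathcal S$ with a kernel $\mathsf P(a,s'\mid s)$. The label distribution $p_s$ at every state $s$ lies in $\mathcal P$. The state chain is irreducible and aperiodic, with stationary distribution $\mu$.

For $x,y:\mathcal S\to\mathbb C^n$, let $\langle x,y\rangle=\mathbb E_\mu[x^*y]$ and $\|x\|^2=\langle x,x\rangle$. Given a signal $B:\mathcal S\to\mathbb R^n$, the ground truth $G$ solves
$$G=B+MG,\qquad (Mx)(s)=\sum_{j\ge1}\mathbb E\big[W_{a_0\cdots a_{j-1}}\,x(s_j)\mid s_0=s\big].\tag{1}$$

**Discussion and Applications.** If $\mathcal P$ is the whole simplex, the couplings may depend on the transition arbitrarily. If $\mathcal P=\{p\}$, the labels can be the actions of a fixed random policy, as in [18]. A prediction conditioned on another policy is obtained by multiplying its row of $W_a$ by an importance ratio. Causal filtering corresponds to block triangular couplings, and eligibility traces to couplings along longer words.

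## 3 TD Evaluation of GVF Networks: Formulation and Criterion

### 3.1 Linear Function Approximation

A node is a group of predictions that share features. Node $i$ has features $\phi_i:\mathcal S\to\mathbb R^{m_i}$ and predicts $G_i(\theta;s)=\theta_i\phi_i(s)$, where $\theta_i\in\mathbb R^{d_i\times m_i}$. Thus $k=1$ is the shared architecture of [18], and general $k$ is that of [23]. We assume linearly independent features, so that
$$\zeta:=\min_i\lambda_{\min}\big(\mathbb E_\mu[\phi_i\phi_i^\top]\big)>0 .$$
Let $\Pi$ be the orthogonal projection onto $\mathcal F=\{G(\theta)\}$. TD performs the updates
$$\theta_{t+1,i}=\theta_{t,i}+\alpha_t\,\delta_{t,i}\,\phi_i(s_t)^\top,\qquad \delta_t=B(s_t)+\sum_{j\ge1}W_{a_t\cdots a_{t+j-1}}G(\theta_t;s_{t+j})-G(\theta_t;s_t).\tag{2}$$
The stationary mean update is $b-A\theta$, where
$$b_i=\mathbb E_\mu[B_i\phi_i^\top],\qquad (A\theta)_i=\mathbb E_\mu\big[((I-M)G(\theta))_i\,\phi_i^\top\big].\tag{3}$$
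Reweighting off-policy samples by the exact density ratio, as in [23], gives the same mean update.

### 3.2 Problem Formulation

An *instance* is a choice of environment, features and signal. We call a network *TD-stable* if in no instance does $A$ have an eigenvalue with negative real part.

Such an eigenvalue $\lambda$ makes the mean dynamics $\dot\theta=b-A\theta$ diverge exponentially. Smaller stepsizes do not help. Indeed, with independent samples and $B=0$ we have $\mathbb E\theta_T=\prod_{t<T}(I-\alpha_tA)\theta_0$, and $|1-\alpha_t\lambda|\ge1+\alpha_t|\operatorname{Re}\lambda|$. Whenever $\sum_t\alpha_t=\infty$, the expected iterates therefore diverge for all $\theta_0$ outside a proper subspace.

### 3.3 A New Criterion: The TD Radius

Let $[X]$ denote the block diagonal part of $X\in\mathbb C^{n\times n}$, with one block per node. A *test* is a strategy $\sigma$ together with a finitely supported map $u\mapsto x_u\in\mathbb C^n$ on words. It defines
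$$N=\Big[\sum_u\sigma(u)\,x_ux_u^*\Big],\qquad C=\Big[\sum_u\sum_{v\ne\emptyset}\sigma(uv)\,W_v\,x_{uv}x_u^*\Big].$$
For a finite family of tests, $N$ and $C$ denote the sums over the family.

**Definition 3 (TD radius).** A *multiplier* is a matrix $\Lambda=D-\iota H$, where $D\succ0$ and $H\succeq0$ are Hermitian and block diagonal. It *certifies* $r$ if every test satisfies
$$\operatorname{Re}\operatorname{tr}(\Lambda C)=\operatorname{tr}(D\operatorname{Re}C)+\operatorname{tr}(H\operatorname{Im}C)\le r\operatorname{tr}(DN).\tag{4}$$
The TD radius $\kappa$ is the infimum of all certified $r$.

The matrix $D$ generalizes the node weights of [23], and $H$ accounts for complex eigenvalues of $A$. Applying Cauchy–Schwarz to each word length gives
$$\sum_{u}\sum_{v\neq\emptyset}\sigma(uv)\|W_v\|\,|x_u|\,|y_{uv}|\le K\Big(\sum_u\sigma(u)|x_u|^2\Big)^{1/2}\Big(\sum_u\sigma(u)|y_u|^2\Big)^{1/2}.\tag{5}$$
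Hence $\Lambda=I$ certifies $K$, and $0\le\kappa\le K$.

## 4 Main Theorems

We first show that a multiplier controls all environments at once. Write $\|x\|_D^2=\langle x,Dx\rangle$.

**Proposition 1 (Monotonicity).** In every environment, $\|M\|\le K$. If $\Lambda$ certifies $r$, then
$$\operatorname{Re}\langle x,\Lambda(I-M)x\rangle\ge(1-r)\|x\|_D^2\qquad\text{for all }x:\mathcal S\to\mathbb C^n.$$

Next we decompose an arbitrary network into a causal filter of irreducible parts. For this purpose we allow complex couplings and nodes of dimension zero. Features remain real, and $A$ acts on complex $\theta$ by (3).

Call a subspace $E=E_1\oplus\dots\oplus E_k$, with $E_i\subseteq\mathbb C^{d_i}$, *invariant* if $W_vE\subseteq E$ for all $v$. In orthonormal bases of the spaces $E_i$ and $E_i^\perp$, we then have
$$W_v=\begin{pmatrix}W_v'&Y_v\\0&W_v''\end{pmatrix}.$$
Here $W'$ and $W''$ are networks with node dimensions $\dim E_i$ and $d_i-\dim E_i$. A network is *irreducible* if its only invariant subspaces are $0$ and $\mathbb C^n$. Repeated splitting ends in irreducible networks, which we call *factors*.

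**Proposition 2 (Causal Reduction).** Some factor has TD radius at least $\kappa$. For any environment and features, every eigenvalue of the matrix (3) of a factor is an eigenvalue of $A$.

These two properties lead to our main result.

**Theorem 1 (Exact Stability Threshold).** A network is TD-stable if and only if $\kappa\le1$. More precisely:

(a) If $\kappa\le1$, then in every instance every eigenvalue of $A$ satisfies $\operatorname{Re}\lambda\ge(1-\kappa)\zeta$.

(b) If $\kappa>1$, then there is an instance, with at most $2d_i$ features at node $i$, in which $A$ has an eigenvalue with negative real part.

Part (a) extends the eigenvalue bound $(1-\gamma_{\max})\zeta$ of [23] to cyclic networks. Part (b) shows that the criterion cannot be weakened. We next consider the iterates and the quality of their limit.

**Theorem 2 (Convergence and Ground Truth Guarantee).** Let $\kappa<1$. In every instance, (1) has a unique solution $G$, and $A\theta=b$ has a unique solution $\theta^\star$.

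(a) Suppose the network has finite range and (2) is run on one trajectory. If the stepsizes are nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, then $\theta_t\to\theta^\star$ almost surely.

(b) Suppose the updates use independent stationary samples and $\alpha_t=\alpha/(t+1)$, where $2\alpha(1-\kappa)\zeta>1$. Then $\mathbb E|\theta_T-\theta^\star|^2=\mathcal O(1/T)$.

(c) If $\Lambda$ certifies $r<1$, then
$$\|G(\theta^\star)-G\|_D\le\sqrt{1+\frac{\beta^2}{(1-r)^2}}\;\|\Pi G-G\|_D ,$$
where $\beta=K\|\Lambda\|/\lambda_{\min}(D)$. For one-step networks one can take $\beta=2r$.

The factor in (c) depends on neither the environment nor the features. For scalar nodes, no such factor exists once $\kappa\ge1$.

**Theorem 3 (Necessity for the Ground Truth Guarantee).** Suppose all $d_i=1$, and let $0<r<\min(\kappa,1)$. Some instance has a solution $G\notin\mathcal F$ of (1) and a solution $\theta^\star$ of $A\theta=b$ such that
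$$\|G_i(\theta^\star)-G_i\|=\frac{2-r}{2\sqrt{1-r}}\,\|(\Pi G)_i-G_i\|\qquad\text{for every node }i.$$

Theorem 3 concerns the fixed point itself, so it also limits least squares and gradient methods that solve $A\theta=b$. We now turn to computing $\kappa$.

**Theorem 4 (Computation).** Consider a one-step network.

(a) If $\mathcal P=\{p\}$, then $\kappa$ is the infimum of the $r$ for which some multiplier $\Lambda$ and Hermitian $Z\succ0$ satisfy
$$rD-Z\succeq\frac14\sum_a p(a)\,\Lambda W_aZ^{-1}W_a^\top\Lambda^*.\tag{6}$$

(b) For general $\mathcal P$ and $L\ge1$, define $\kappa_L$ as in Definition 3, using only tests supported on words of length at most $L$. Then
$$\kappa_L\le\kappa\le\kappa_L/\cos\tfrac{\pi}{L+2}.$$

By a Schur complement, (6) is one linear matrix inequality in $(D,H,Z)$, of size $n(|\mathcal A|+1)$. In (b), inequality (4) is affine in each $p_u$. When $\mathcal P$ is a polytope it thus suffices to use its vertices, which leaves finitely many linear matrix inequalities.

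**Corollary 1 (Closed Forms).**

(a) *Shared features.* For a one-step network with $k=1$ and $\mathcal P=\{p\}$,
$$\kappa^2=\operatorname{spr}\Big(\sum_ap(a)\,W_a\otimes W_a\Big).$$

(b) *Separate features.* For a one-step network with all $d_i=1$ and a single label with coupling $W$,
$$\kappa=\inf_{D\succ0\text{ diagonal}}w\big(D^{1/2}WD^{-1/2}\big).$$

(c) *Causal filtering.* For a one-step block lower triangular network with diagonal blocks $\gamma_iI$, $\gamma_i\ge0$, we have $\kappa=\max_i\gamma_i$.

The multi-step case covers the usual off-policy methods. Let actions follow a state-independent behavior policy $p$. Let $\rho(a)$ be the importance ratio of a state-independent target policy, and let $c(a)\ge0$ be a trace coefficient. The return-based operators of [12] have scalar couplings
$$W_{a_1\cdots a_j}=\gamma^jc(a_1)\cdots c(a_{j-1})\big(\rho(a_j)-c(a_j)\big).\tag{7}$$
Off-policy TD($\lambda$) uses $c=\lambda\rho$, Retrace uses $c=\lambda\min(1,\rho)$, and Tree Backup uses $c=\lambda p\rho$. Write $m_{fg}=\gamma^2\,\mathbb E_p[fg]$.

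**Corollary 2 (Off-Policy Traces).** Suppose $m_{cc}<1$, so that the trace has finite variance. The network (7) is TD-stable if and only if
$$(1-m_{\rho\rho})(1-m_{cc})\ \ge\ m_{\rho\rho}m_{cc}-m_{\rho c}^2 .$$
Moreover, $\kappa<1$ exactly when the inequality is strict.

The right side is nonnegative, and vanishes when $c$ is proportional to $\rho$. So the threshold for off-policy TD($\lambda$) is $\gamma^2\mathbb E_p[\rho^2]=1$ for every $\lambda$ with $m_{cc}<1$. Any trace not proportional to $\rho$ faces a strictly stronger condition.

**Comparison between the TD Radius and Contraction.** The following example separates the three conditions discussed in the introduction.

**Example 1.** Take two scalar nodes and the constant one-step coupling
$$W=\gamma\begin{pmatrix}1&1\\-1&0\end{pmatrix},\qquad 0<\gamma<1.$$
Equation (1) is uniquely solvable in every environment. No weighting of the node norms makes $M$ a contraction once $\gamma\ge(\sqrt5-1)/2\approx0.618$. The network is TD-stable exactly when $\gamma\le\sqrt3/2\approx0.866$. At $\gamma=0.9$, it has an unstable on-policy instance with six states.

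## 5 Conclusion

We characterized the GVF networks on which linear TD is stable for all environments and features. The TD radius takes the role that the discount factor has for one value function. At $\kappa=1$, Theorem 1 excludes exponential growth but does not assert convergence. Our results concern fixed features. Recurrent networks, which feed their predictions back as features, remain to be characterized.

## References

[1] T. Ando. Structure of operators with numerical radius one. *Acta Sci. Math. (Szeged)*, 1973.

[2] G. Barker, A. Berman, R. Plemmons. Positive diagonal solutions to the Lyapunov equations. *Linear Multilinear Algebra*, 1978.

[3] D. Bertsekas. Temporal difference methods for general projected equations. *IEEE Trans. Autom. Control*, 2011.

[4] D. Bertsekas, H. Yu. Projected equation methods for approximate solution of large linear systems. *J. Comput. Appl. Math.*, 2009.

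[5] M. Fan, A. Tits, J. Doyle. Robustness in the presence of mixed parametric uncertainty and unmodeled dynamics. *IEEE Trans. Autom. Control*, 1991.

[6] D. Farenick, A. Kavruk, V. Paulsen. C\*-algebras with the weak expectation property and a multivariable analogue of Ando's theorem on the numerical radius. *J. Operator Theory*, 2013.

[7] D. Ghosh, M. Bellemare. Representations for stable off-policy reinforcement learning. *ICML*, 2020.

[8] X. Guo, B. Hu. Convex programs and Lyapunov functions for reinforcement learning. arXiv:2202.06922, 2022.

[9] U. Haagerup, P. de la Harpe. The numerical radius of a nilpotent operator on a Hilbert space. *Proc. AMS*, 1992.

[10] A. Megretski, S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control*, 1993.

[11] F. Melo, S. Meyn, M. I. Ribeiro. An analysis of reinforcement learning with function approximation. *ICML*, 2008.

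[12] R. Munos, T. Stepleton, A. Harutyunyan, M. Bellemare. Safe and efficient off-policy reinforcement learning. *NeurIPS*, 2016.

[13] M. Overmars, J. Goseling, R. Boucherie. Convergence of off-policy TD(0) with linear function approximation for reversible Markov chains. arXiv:2510.25514, 2025.

[14] G. Popescu. Unitary invariants in multivariable operator theory. *Mem. AMS*, 2009.

[15] M. Schlegel, A. Jacobsen, Z. Abbas, A. Patterson, A. White, M. White. General value function networks. *JAIR*, 2021.

[16] D. Silver. Gradient temporal difference networks. *EWRL*, 2013.

[17] R. Sutton et al. Horde: A scalable real-time architecture for learning knowledge from unsupervised sensorimotor interaction. *AAMAS*, 2011.

[18] R. Sutton, B. Tanner. Temporal-difference networks. *NeurIPS*, 2004.

[19] A. Tamar, D. Di Castro, S. Mannor. Learning the variance of the reward-to-go. *JMLR*, 2016.

[20] A. Touati, P.-L. Bacon, D. Precup, P. Vincent. Convergent Tree Backup and Retrace with function approximation. *ICML*, 2018.

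[21] J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Autom. Control*, 1997.

[22] Z. Wu, A. Greenwald, R. Parr. A unifying view of linear function approximation in off-policy RL through matrix splitting and preconditioning. arXiv:2501.01774, 2025.

[23] T. Xu, Z. Yang, Z. Wang, Y. Liang. A unified off-policy evaluation approach for general value function. arXiv:2107.02711, 2021.

[24] H. Yan, A. Sarabi, Q. Zou, B. Xu. General value functions for remaining useful life and failure-mode prediction. arXiv:2607.22268, 2026.

# Supplementary Materials

## A Proofs of Propositions 1 and 2

### A.1 Proof of Proposition 1

Attach a random state to every word as follows. Draw $s_\emptyset\sim\mu$. Given $s_u$, draw $s_{ua}$ from $\mathsf P(a,\cdot\mid s_u)/p_{s_u}(a)$, independently for each label $a$. If $p_{s_u}(a)=0$, choose any state. Setting $p_u=p_{s_u}$ defines a random strategy $\sigma$. Following $\sigma$ down this tree produces a stationary trajectory of the environment.

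In particular, given $s_0$, the law of the labels is a mixture of strategies. Hence $\mathbb E[\|W_{a_0\cdots a_{j-1}}\|^2\mid s_0]\le K_j^2$. Cauchy–Schwarz and stationarity give
$$\big|\mathbb E[x(s_0)^*W_{a_0\cdots a_{j-1}}y(s_j)]\big|\le K_j\|x\|\,\|y\|.$$
Summing over $j$ shows that $\|M\|\le K$.

Now apply (4) to the random test with $x_u=x(s_u)$ for $|u|<L$ and $x_u=0$ otherwise. Taking expectations yields
$$\sum_{j<L}(L-j)\operatorname{Re}\mathbb E\big[x(s_0)^*\Lambda W_{a_0\cdots a_{j-1}}x(s_j)\big]\le rL\|x\|_D^2 .$$
Divide by $L$ and let $L\to\infty$. Since $\sum_jK_j<\infty$, we obtain $\operatorname{Re}\langle x,\Lambda Mx\rangle\le r\|x\|_D^2$. Finally, $\operatorname{Re}\langle x,\Lambda x\rangle=\|x\|_D^2$. ∎

### A.2 Proof of Proposition 2

By induction it suffices to treat one splitting. A unitary change of basis within each node preserves $\kappa$ and the spectrum of $A$.

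Suppose $\Lambda'$ and $\Lambda''$ certify $r$ for $W'$ and $W''$. Following the weighting idea of [23], take $\Lambda=\varepsilon\Lambda'\oplus\Lambda''$. Split a test as $x=(x',x'')$, and put $\xi'=\operatorname{tr}(D'N')$ and $\xi''=\operatorname{tr}(D''N'')$ for its two parts. Then $\operatorname{tr}(DN)=\varepsilon\xi'+\xi''$.

The two diagonal terms of $\operatorname{Re}\operatorname{tr}(\Lambda C)$ total at most $r(\varepsilon\xi'+\xi'')$. By (5), there is a constant $c_0$, independent of $\varepsilon$ and of the test, such that the remaining term satisfies
$$\varepsilon\Big|\sum_{u,v}\sigma(uv)\,x_u'^*\Lambda'Y_vx''_{uv}\Big|\le 2c_0\varepsilon\sqrt{\xi'\xi''}\le c_0\sqrt\varepsilon\,(\varepsilon\xi'+\xi'').$$
So $\Lambda$ certifies $r+c_0\sqrt\varepsilon$. Letting $\varepsilon\to0$ gives $\kappa(W)\le\max\{\kappa(W'),\kappa(W'')\}$.

For the second claim, consider the parameters $\theta$ such that every column of $\theta_i$ lies in $E_i$. By (3), they form an $A$-invariant subspace. On this subspace $A$ is the matrix of $W'$, and on the quotient it is the matrix of $W''$. The spectrum of $A$ is therefore the union of their spectra. ∎

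## B Proof of Theorem 1

### B.1 Supporting Lemmas

The first lemma shows that, in an irreducible network, the absence of a multiplier is witnessed at all nodes simultaneously.

**Lemma 1.** Consider an irreducible network, possibly complex, and let $0\le r<\kappa$. Some finite family of tests satisfies $\operatorname{Re}C\succ rN$ and $\operatorname{Im}C\succ0$.

*Proof.* Over all finite families, the pairs $(\operatorname{Re}C-rN,\operatorname{Im}C)$ form a convex cone in the real space of pairs of block diagonal Hermitian matrices. Suppose this cone misses the open cone of positive definite pairs. Separation then gives block diagonal $D,H\succeq0$, not both zero, such that (4) holds for every test with $\Lambda=D-\iota H$.

Fix a nonempty word $v$, a strategy with $\sigma(v)>0$, and $y\in\ker D$. Use the test with $x_\emptyset=x$, $x_v=ty$ and all other values zero. Then (4) reads
$$\sigma(v)\operatorname{Re}\big(t\,x^*\Lambda W_vy\big)\le r\,x^*Dx\qquad\text{for all }t\in\mathbb C,\ x\in\mathbb C^n.$$
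Hence $\Lambda W_vy=0$. Since $\operatorname{Re}z^*\Lambda z=z^*Dz$, we have $\ker\Lambda\subseteq\ker D$. So $\ker D$ is invariant, and irreducibility leaves two cases.

If $D\succ0$, then $\Lambda$ certifies $r$, which contradicts $r<\kappa$.

If $D=0$, then $HW_v=0$ for all $v$. Thus $\ker H$ contains the range of every $W_v$ and is invariant. As $H\ne0$, irreducibility gives $\ker H=0$. Then every $W_v$ vanishes and $\kappa=0$, again a contradiction. ∎

The second lemma realizes tests exactly in a finite environment.

**Lemma 2.** Consider tests $(\sigma^\ell,x^\ell)$, $\ell=1,\dots,J$, with matrices $N^\ell,C^\ell$. There are an environment, disjoint sets of states $\mathcal S_\ell$, and functions $f^\ell$ such that $f^\ell$ and $Mf^\ell$ vanish outside $\mathcal S_\ell$, and
$$\big[\mathbb E_\mu f^\ell f^{\ell*}\big]=N^\ell,\qquad\big[\mathbb E_\mu(Mf^\ell)f^{\ell*}\big]=C^\ell .$$
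In addition, either one of the following can be arranged:

(i) the $f^\ell$ are real, provided the tests are real;

(ii) $\mathbb E_\mu f^\ell f^{\ell\top}=\mathbb E_\mu(Mf^\ell)f^{\ell\top}=0$.

*Proof.* Let $\Omega=\{\pm1\}$ for (i) and $\Omega=\{\pm1,\pm\iota\}$ for (ii). Let $L$ bound the word lengths in all supports. The states are a restart state $o$ and the triples $(\ell,\omega,u)$ with $\omega\in\Omega$, $|u|\le L$ and $\sigma^\ell(u)>0$. The set $\mathcal S_\ell$ consists of the triples with first entry $\ell$. The transitions are as follows.

- At $o$, draw the label from a fixed member of $\mathcal P$. Independently, stay at $o$ with probability $1/2$, and otherwise move to a uniformly chosen $(\ell,\omega,\emptyset)$.
- At $(\ell,\omega,u)$, draw $a\sim p^\ell_u$. Move to $(\ell,\omega,ua)$ if $|u|<L$, and to $o$ otherwise.

This chain is irreducible and aperiodic, and $\mu(\ell,\omega,u)=\mu(o)\sigma^\ell(u)/(2J|\Omega|)$. Put $\nu=\sqrt{2J/\mu(o)}$. Define $f^\ell(\ell,\omega,u)=\nu\omega x^\ell_u$, and let $f^\ell=0$ elsewhere.

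Each departure from $o$ draws a fresh phase $\omega$, which has mean zero and does not affect the labels. Later excursions therefore contribute nothing to $Mf^\ell$. It follows that $Mf^\ell$ vanishes outside $\mathcal S_\ell$, and
$$(Mf^\ell)(\ell,\omega,u)=\nu\omega\sum_{v\ne\emptyset}\frac{\sigma^\ell(uv)}{\sigma^\ell(u)}W_vx^\ell_{uv}.$$
Summing against $\mu$ gives the two identities. Property (i) is immediate, and (ii) follows from $\sum_{\omega\in\Omega}\omega^2=0$. ∎

We call a test supported on the empty word a *root test*. It has $C=0$. By appending root tests to a family, we can add any block diagonal positive semidefinite matrix to $N$ without changing $C$.

### B.2 Proof of Theorem 1(a)

Let $A\theta=\lambda\theta$ with $\theta\ne0$ complex. Since $A$ is real, we may conjugate and assume $\operatorname{Im}\lambda\le0$. Put $x=G(\theta)$ and $Q=\operatorname{diag}(\theta_i\theta_i^*)\succeq0$.

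Multiplying (3) on the right by $\theta_i^*$ gives $[\mathbb E_\mu((I-M)x)x^*]=\lambda Q$. If $\Lambda$ certifies $r$, Proposition 1 yields
$$(1-r)\|x\|_D^2\le\operatorname{Re}\big(\lambda\operatorname{tr}(\Lambda Q)\big)=\operatorname{Re}\lambda\,\operatorname{tr}(DQ)+\operatorname{Im}\lambda\,\operatorname{tr}(HQ)\le\operatorname{Re}\lambda\,\operatorname{tr}(DQ).$$
We have $\|x\|_D^2=\sum_i\operatorname{tr}(D_i\theta_i\mathbb E_\mu[\phi_i\phi_i^\top]\theta_i^*)$. So the ratio $\|x\|_D^2/\operatorname{tr}(DQ)$ lies between $\zeta$ and $\max_i\|\mathbb E_\mu\phi_i\phi_i^\top\|$, whatever $D$ is. Letting $r\downarrow\kappa$ gives $\operatorname{Re}\lambda\ge(1-\kappa)\zeta$. ∎

### B.3 Proof of Theorem 1(b)

By Proposition 2, it suffices to treat an irreducible factor whose radius exceeds one. Its node dimensions are at most the original ones. Nodes of dimension zero in this factor receive the constant feature.

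Apply Lemma 1 with $r=1$ and put $Q=\operatorname{Im}C\succ0$. Choose $\varepsilon>0$ such that $\operatorname{Re}C-N-\varepsilon Q\succ0$, and add this matrix to $N$ using root tests. The enlarged family satisfies
$$N\succ0,\qquad N-C=\lambda Q,\qquad\lambda=-(\varepsilon+\iota).$$
Apply Lemma 2 with option (ii). Let $f=\sum_\ell f^\ell$, $y=(I-M)f$ and $z_i=Q_i^{-1/2}f_i$. Then
$$\mathbb E_\mu z_iz_i^*\succ0,\qquad\mathbb E_\mu z_iz_i^\top=0,\qquad\mathbb E_\mu y_iz_i^*=\lambda Q_i^{1/2},\qquad\mathbb E_\mu y_iz_i^\top=0 .\tag{8}$$
Define real features and complex parameters by
$$\phi_i=\begin{pmatrix}(z_i+\bar z_i)/2\\(z_i-\bar z_i)/(2\iota)\end{pmatrix},\qquad\theta_i=Q_i^{1/2}\,\big(I\ \ \ \iota I\big).$$
By the first two relations in (8), the features are linearly independent. Also $\theta_i\phi_i=f_i$, so $G(\theta)=f$. The last two relations give
$$(A\theta)_i=\mathbb E_\mu y_i\phi_i^\top=\Big(\tfrac\lambda2Q_i^{1/2}\ \ \ \tfrac{\iota\lambda}2Q_i^{1/2}\Big)=\tfrac\lambda2\theta_i .$$
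Thus $\lambda/2$ is an eigenvalue of $A$, with real part $-\varepsilon/2<0$. ∎

## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

By Theorem 1(a), $A$ is invertible. Applying this to tabular features shows that $I-M$ is invertible. For any $0<\eta<(1-\kappa)\zeta$, Lyapunov's theorem applied to $A-\eta I$ gives a linear change of coordinates in which $\theta^\top A\theta\ge\eta|\theta|^2$. We use these coordinates in (a) and (b).

(a) We use the following special case of [21, Theorem 2]. Let $X_t$ be a finite, irreducible and aperiodic Markov chain, and let $\theta_{t+1}=\theta_t+\alpha_t(b(X_t)-A(X_t)\theta_t)$ with stepsizes as in the statement. If the stationary mean $A$ is positive definite, then $\theta_t\to A^{-1}b$ almost surely. For a network of range $L$, apply this with $X_t=(s_t,a_t,\dots,a_{t+L-1},s_{t+L})$.

(b) The sampled updates have finite second moments because $K<\infty$. Expanding the square, $e_t=\mathbb E|\theta_t-\theta^\star|^2$ satisfies
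$$e_{t+1}\le(1-2\eta\alpha_t+c_1\alpha_t^2)e_t+c_1\alpha_t^2$$
for a constant $c_1$ depending on the instance. Choose $\eta$ and $q$ with $2\eta\alpha>q>1$. For large $t$ we get $e_{t+1}\le(1-\frac q{t+1})e_t+\frac{c_1\alpha^2}{(t+1)^2}$, and induction gives $e_t=\mathcal O(1/t)$.

(c) Put $x=\Pi G-G(\theta^\star)\in\mathcal F$ and $y=G-\Pi G\perp\mathcal F$. The equation $A\theta^\star=b$ says that $(I-M)(x+y)\perp\mathcal F$. Block diagonal matrices preserve the complex span of $\mathcal F$. Hence $\langle x,\Lambda(I-M)(x+y)\rangle=0$ and $\langle x,\Lambda y\rangle=\langle x,Dy\rangle=0$. Proposition 1 now gives
$$(1-r)\|x\|_D^2\le\operatorname{Re}\langle x,\Lambda My\rangle\le\beta\|x\|_D\|y\|_D .$$
The claim follows from $\|x+y\|_D^2=\|x\|_D^2+\|y\|_D^2$.

For a one-step network, use the random tree of Appendix A.1. Apply (4) to the test with value $t\,x(s_\emptyset)$ at the root and $y(s_a)/t$ at each word $a$ of length one. Taking expectations gives
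$$\operatorname{Re}\langle x,\Lambda My\rangle\le r\big(t^2\|x\|_D^2+t^{-2}\|y\|_D^2\big).$$
Optimizing over $t>0$ shows that $\beta=2r$ is valid. ∎

### C.2 Proof of Theorem 3

With scalar nodes, each factor is the restriction of the network to a subset of the nodes. By Proposition 2 and Lemma 1, there are a nonempty set $\mathcal I$ of nodes and a family of tests, vanishing outside $\mathcal I$, with $\operatorname{Re}C_i>rN_i$ for $i\in\mathcal I$.

Replace each test by its real and imaginary parts. Since the couplings are real, this preserves $N_i$ and $\operatorname{Re}C_i$. Then append real root tests so that $C_i=rN_i>0$ for $i\in\mathcal I$. Below, $N_i$ refers to this first family, and $\tau=1-r$.

Take a second family, of real root tests, whose matrix $N$ has entries $\tau N_i$ on $\mathcal I$ and $0$ elsewhere. As a third family, take the root test whose value is the indicator vector of the complement of $\mathcal I$. Apply Lemma 2 with option (i) to all these tests together. Let $f,g,h$ be the sums of the resulting functions over the three families.

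Use the single feature $\phi_i=f_i+g_i+h_i$ at node $i$. With $q=2\tau/r$, set
$$G=q(f-g/\tau),\qquad B=(I-M)G,\qquad G(\theta^\star)=-(f+g).$$
The last function lies in $\mathcal F$, since $h$ vanishes on the nodes of $\mathcal I$ and $f,g$ vanish on the others.

We check that $\theta^\star$ is a fixed point. The error is $e=G-G(\theta^\star)=(1+q)f+(1-q/\tau)g$. For $i\in\mathcal I$,
$$\langle\phi_i,((I-M)e)_i\rangle=(1+q)\tau N_i+(\tau-q)N_i=(2\tau-qr)N_i=0 .$$
For $i\notin\mathcal I$, this inner product vanishes because the supports are disjoint. Hence $A\theta^\star=b$.

For $i\in\mathcal I$ we have $\langle\phi_i,G_i\rangle=q(N_i-N_i)=0$, so $\Pi G=0$. Moreover,
$$\|G_i(\theta^\star)\|^2=(1+\tau)N_i,\qquad\|G_i\|^2=q^2(1+\tau)N_i/\tau .$$
Therefore
$$\frac{\|e_i\|^2}{\|G_i\|^2}=1+\frac{\tau}{q^2}=\frac{(2-r)^2}{4(1-r)}.$$
Outside $\mathcal I$, both sides of the claimed identity are zero. ∎

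## D Proof of Theorem 4

(a) Suppose (6) holds. For all vectors $x,y$,
$$\operatorname{Re}x^*\Lambda W_ay\le y^*Zy+\tfrac14x^*\Lambda W_aZ^{-1}W_a^\top\Lambda^*x .$$
Apply this to each pair $(x_u,x_{ua})$ and sum with weights $\sigma(ua)$. We obtain
$$\operatorname{Re}\operatorname{tr}(\Lambda C)\le\sum_u\sigma(u)x_u^*(rD-Z)x_u+\sum_{u\ne\emptyset}\sigma(u)x_u^*Zx_u\le r\operatorname{tr}(DN).$$
So $\Lambda$ certifies $r$.

Conversely, suppose $\Lambda$ certifies some $r'<r$. Let $F_j(x)$ be the infimum of $r\operatorname{tr}(DN)-\operatorname{Re}\operatorname{tr}(\Lambda C)$ over tests supported on $|u|\le j$ with $x_\emptyset=x$. The functions $F_j$ are nonincreasing in $j$, are at least $(r-r')x^*Dx$, and satisfy
$$F_0(x)=rx^*Dx,\qquad F_{j+1}(x)=rx^*Dx+\sum_ap(a)\inf_y\big\{F_j(y)-\operatorname{Re}x^*\Lambda W_ay\big\}.$$
By induction, $F_j(x)=x^*Z_jx$, where
$$Z_{j+1}=rD-\tfrac14\sum_ap(a)\Lambda W_aZ_j^{-1}W_a^\top\Lambda^*.$$
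The $Z_j$ decrease to a limit $Z\succeq(r-r')D$, which satisfies (6) with equality.

(b) The first inequality is immediate. For the second, suppose (4) holds for all tests supported on $|u|\le L$. Put $\psi_j=\sin\frac{(j+1)\pi}{L+2}$ for $0\le j\le L$, and $\psi_j=0$ otherwise. Since $\psi_{j-1}+\psi_{j+1}=2\psi_j\cos\frac\pi{L+2}$ for $0\le j\le L$,
$$\sum_j\psi_j\psi_{j+1}=\cos\tfrac\pi{L+2}\sum_j\psi_j^2 .$$
Take any test and any $t\in\mathbb Z$. The windowed test $u\mapsto\psi_{|u|-t}x_u$ splits into disjoint subtrees of depth at most $L$, so it satisfies (4). Summing over $t$ gives
$$\Big(\sum_j\psi_j\psi_{j+1}\Big)\operatorname{Re}\operatorname{tr}(\Lambda C)\le r\Big(\sum_j\psi_j^2\Big)\operatorname{tr}(DN).$$
Hence $\Lambda$ certifies $r/\cos\frac\pi{L+2}$. ∎

## E Proofs of the Corollaries and Example 1

### E.1 Proof of Corollary 1

(a) Let $\Psi(Y)=\sum_ap(a)W_aYW_a^\top$. This positive map has matrix $\sum_ap(a)W_a\otimes W_a$.

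If $r^2>\operatorname{spr}\Psi$, then $Y=\sum_{j\ge0}r^{-2j}\Psi^j(I)\succ0$ satisfies $\Psi(Y)\preceq r^2Y$. So (6) holds with $D=Y^{-1}$, $H=0$ and $Z=rD/2$.

Conversely, suppose (6) holds. Expanding $(\frac r2\Lambda-Z)Z^{-1}(\frac r2\Lambda-Z)^*\succeq0$ gives $rD-Z\preceq\frac{r^2}4\Lambda Z^{-1}\Lambda^*$. Since $\Lambda$ is invertible, (6) implies $\Psi(Z^{-1})\preceq r^2Z^{-1}$. Iterating gives $\Psi^j(Z^{-1})\preceq r^{2j}Z^{-1}$, and hence $\operatorname{spr}\Psi\le r^2$.

(b) In any real network with scalar nodes, conjugating a test preserves $N$ and $\operatorname{Re}C$ and negates $\operatorname{Im}C$. Averaging (4) over a test and its conjugate shows that we may take $H=0$.

With a single label, tests are sequences. Put $X=D^{1/2}WD^{-1/2}$ and $y_t=D^{1/2}x_t$. The least $r$ certified by $D$ is
$$\sup_y\ \frac{\operatorname{Re}\sum_ty_t^*Xy_{t+1}}{\sum_t|y_t|^2}.$$
By Parseval's identity this is at most $w(X)$. The sequences $y_t=e^{\iota\omega t}z$ for $0\le t<L$ approach $w(X)$, for suitable $\omega,z$, as $L\to\infty$.

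(c) The weighting argument of Appendix A.2 bounds $\kappa$ by the largest radius of a single node. Tests supported on one node give the reverse inequality. The radius of node $i$ is at most $\gamma_i$ by (5). It is at least $\gamma_i$ by part (a), applied to any fixed $p\in\mathcal P$. ∎

### E.2 Proof of Corollary 2

Here $K_j=\gamma\,m_{cc}^{(j-1)/2}(\mathbb E_p(\rho-c)^2)^{1/2}$, which is summable. Work in the Hilbert space of functions on words with inner product $\sum_u\sigma(u)\bar x_uy_u$. For real $f$, define
$$(S_fx)_u=\gamma\sum_ap(a)f(a)x_{ua}.$$
The adjoint is given by $(S_f^*y)_{ua}=\gamma f(a)y_u$ and $(S_f^*y)_\emptyset=0$. Hence $S_fS_g^*=m_{fg}I$.

For $f\ne0$, the operator $V=S_f^*/\sqrt{m_{ff}}$ is therefore an isometry. The vectors $V^j\mathbf 1_\emptyset$ are supported on different word lengths, so they are orthonormal. Taking $y=\sum_{j<L}V^j\mathbf 1_\emptyset$ and letting $L\to\infty$ shows that
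$$\sup_{\|y\|=1}\operatorname{Re}\langle y,S_fy\rangle=\sqrt{m_{ff}} .\tag{9}$$

As in Appendix E.1(b), we may take $\Lambda=1$. Let $\widetilde M=\sum_{j\ge0}S_c^jS_{\rho-c}$, which is bounded. By (7) and the density of finitely supported functions,
$$1-\kappa=\inf_{\|x\|=1}\operatorname{Re}\langle x,(I-\widetilde M)x\rangle,\qquad I-\widetilde M=(I-S_c)^{-1}(I-S_\rho).$$
Substitute $x=(I-S_c^*)y$. This map is bounded and has a bounded inverse, because $m_{cc}<1$. We get
$$\operatorname{Re}\langle x,(I-\widetilde M)x\rangle=\operatorname{Re}\langle y,(I-S_\rho)(I-S_c^*)y\rangle=(1+m_{\rho c})\|y\|^2-\operatorname{Re}\langle y,S_{\rho+c}\,y\rangle .$$
By (9), $1-\kappa$ has the same sign as $1+m_{\rho c}-\sqrt{m_{\rho\rho}+2m_{\rho c}+m_{cc}}$. Since $m_{\rho c}\ge0$, this is the sign of
$$1+m_{\rho c}^2-m_{\rho\rho}-m_{cc}=(1-m_{\rho\rho})(1-m_{cc})-(m_{\rho\rho}m_{cc}-m_{\rho c}^2).$$
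Theorem 1 completes the proof. ∎

The threshold is exact for the action-value algorithms of [12] as well. An ergodic Markov decision process gives an environment whose states are state-action pairs and whose label is the next action. Conversely, given an environment, take as states of a decision process the tuples $(s^a)_{a\in\mathcal A}$. Action $a$ leads to a tuple with independent entries, where entry $a'$ is drawn from $\mathsf P(a',\cdot\mid s^a)/p(a')$. Give the tuple and action $a$ the features $\phi(s^a)$. Under the behavior policy, the selected entries and the next actions reproduce the environment, so the matrix $A$ is the same.

### E.3 Proof of Example 1

Since $W^6=\gamma^6I$, we have $\|M^6\|\le\gamma^6<1$. So (1) is uniquely solvable.

Let $g=(1+\sqrt5)/2$. The operator $M$ maps the constant function $(g,1)$ to $\gamma g\,(g,-1)$, multiplying the norm at each node by $\gamma g$. This rules out contraction for $\gamma\ge1/g$.

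The diagonal scalings of $W$ are
$$X_t=\gamma\begin{pmatrix}1&t\\-1/t&0\end{pmatrix},\qquad t>0.$$
The matrix $\operatorname{Re}(e^{\iota\omega}X_t)$ has diagonal $(\gamma\cos\omega,0)$. Its off-diagonal entry has modulus at least $\gamma|\sin\omega|$, with equality at $t=1$. Its largest eigenvalue is thus minimized at $t=1$ for every $\omega$. Since $w(X)=\max_\omega\lambda_{\max}(\operatorname{Re}(e^{\iota\omega}X))$, Corollary 1(b) gives
$$\kappa=\max_\omega\frac\gamma2\Big(\cos\omega+\sqrt{4-3\cos^2\omega}\Big)=\frac{2\gamma}{\sqrt3},$$
with the maximum attained at $\cos\omega=1/\sqrt3$.

Finally, take the cycle $s\mapsto s+1$ on $\mathbb Z_6$, with $\phi_1(s)=\cos(\pi s/3)$ and $\phi_2(s)=\sin(\pi s/3)$. Then
$$A=\frac12\begin{pmatrix}1-\gamma/2&-\gamma\sqrt3/2\\-\gamma\sqrt3/2&1\end{pmatrix},\qquad4\det A=1-\frac\gamma2-\frac{3\gamma^2}4 .$$
At $\gamma=0.9$ we get $4\det A=-0.0575$, so $A$ has a negative eigenvalue. Adding a small holding probability makes the chain aperiodic and keeps the determinant negative. ∎
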